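# Unsmoothed Model and Feature Joint Learning Misses Regular Low-Rank Optima from Almost Every Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Model and feature joint learning fits $T$ tasks in dimension $d$ with a shared hyperplane and a learned feature matrix. Its convex problem is solved by alternating two exact minimizations, without smoothing. We ask whether this algorithm reaches the optimum, for the squared loss and in exact arithmetic. We prove that if the optimum discards a feature and satisfies a regularity condition, the algorithm misses the optimal value from almost every start, although every iterate has full rank. The condition holds for almost all outputs when $T\ge d$ and the inputs of each task span $\mathbb R^d$. We then study the prescribed start $I/d$. With at least $d\ge2$ samples per task, it fails on almost every dataset if $T<d$, and on almost every dataset under sufficiently strong regularization if $T\ge d$. For whitened inputs it always succeeds without the shared hyperplane, and we give conditions under which adding the hyperplane makes it fail. Its worst-case approximation ratio is $(1/4+o(1))d$.

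## 1 Introduction

Related tasks can share a parameter vector or a small set of features. Li et al. combined the two in one convex problem [Li *et al.*, 2015]. Their algorithm starts from the feature matrix $D=I/d$. It then alternates between fitting the shared hyperplane and the task offsets $W$, and setting $D$ proportional to $(WW^\top)^{1/2}$. Earlier work on such reweighting schemes falls into two categories: convergence with smoothing, and failure through exact zeros.

In the first category, Argyriou et al. proved convergence for multi-task feature learning after adding a multiple of the identity to $WW^\top$ [Argyriou *et al.*, 2008]. Smoothing is also used in the analyses of reweighted least squares for matrix recovery [Fornasier *et al.*, 2011; Mohan and Fazel, 2012]. Recently, Kümmerle et al. obtained convergence rates and gave an example in which a step with one-sided weights makes little progress [Kümmerle *et al.*, 2026].

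In the second category, the iteration lands exactly on a degenerate point. Weiszfeld's method converges unless an iterate hits a data point [Kuhn, 1973], and reweighted least squares for basis pursuit can fail when a coordinate becomes zero [Straszak and Vishnoi, 2016]. In the matrix case, the familiar obstruction is that the range of $D$ cannot grow.

These results suggest that the unsmoothed algorithm is safe as long as its iterates have full rank. We show that it is not. The kept features rotate at a speed bounded by the weight of the discarded ones. This weight decays geometrically, so the rotation stops too early. At a regular low-rank optimum, the successful starts form a null set (Theorem 1). To our knowledge, no almost-everywhere failure with full-rank iterates was known.

The start $I/d$ could still belong to this null set. For whitened inputs and no shared hyperplane, it does. Theorems 2 and 3 give regimes in which general inputs, or the shared hyperplane alone, destroy this coincidence. Theorem 4 determines how large the loss can be.

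## 2 Alternating model and feature learning

### 2.1 The formulation

Task $t$ has inputs $X_t\in\mathbb R^{d\times m_t}$ and outputs $y_t\in\mathbb R^{m_t}$. Let $W=[w_1,\dots,w_T]$ and $\lambda=\gamma/T>0$. The convex problem of [Li *et al.*, 2015] is

$$
\begin{aligned}
\min_{W,w_0,D}\quad&\sum_t\|y_t-X_t^\top(w_0+w_t)\|^2+\lambda\operatorname{tr}(W^\top D^+W)+\beta\|w_0\|^2,\\
\text{s.t.}\quad&D\succeq0,\quad \operatorname{tr}D\le1,\quad \operatorname{range}W\subseteq\operatorname{range}D .
\end{aligned}\tag{1}
$$

The choice $\beta=\infty$ removes the shared hyperplane $w_0$ and gives the problem of [Argyriou *et al.*, 2008]. We may restrict $D$ to $\mathcal D=\{D\succeq0:\operatorname{tr}D=1\}$, whose positive definite part is denoted by $\mathcal D^\circ$. Eigenvalues are written $\mu_1\ge\dots\ge\mu_d$, and $\|\cdot\|_*$ is the trace norm. "Almost every" refers to Lebesgue measure.

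### 2.2 Equivalent problems

Minimizing the loss plus $\beta\|w_0\|^2$ over $w_0$ leaves a nonnegative convex quadratic

$$L(W)=L(0)-2\langle G^0,W\rangle+\langle W,\mathcal QW\rangle .$$

We assume $G^0\ne0$, since otherwise $W=0$ is optimal. For fixed $D$, substituting $W=D^{1/2}Y$ shows that the unique best $W$ is

$$W(D)=DG(D)/\lambda,\qquad G(D)=(I+\mathcal QD/\lambda)^{-1}G^0=-\tfrac12\nabla L(W(D)),\tag{2}$$

where $D$ acts by left multiplication. The map $G$ is rational and has no poles on $\mathcal D$. The resulting objective value $\varphi(D)$ is convex, with gradient $-GG^\top/\lambda$. Hence

$$D\text{ is optimal}\iff\operatorname{range}D\text{ lies in the top eigenspace of }G(D)G(D)^\top.\tag{3}$$

Minimizing over $D$ instead gives $F(W)=L(W)+\lambda\|W\|_*^2$, attained at $D=(WW^\top)^{1/2}/\|W\|_*$ [Argyriou *et al.*, 2008].

Suppose that every $X_t$ has rank $d$ and $\beta\in(0,\infty]$. Put $\Sigma_t=X_tX_t^\top$ and $Z=[\Sigma_t^{-1}X_ty_t]_t$. Then $\mathcal Q$ is invertible, the optimum $(W^*,D^*)$ is unique, and

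$$G^0=\mathcal QZ,\qquad \mathcal Q^{-1}G=[\Sigma_t^{-1}g_t]_t+G\mathbf 1\mathbf 1^\top/\beta.\tag{4}$$

The map from datasets to $(\Sigma,Z)$ is a submersion, so it suffices to prove almost-everywhere statements in these variables.

Following [Minty, 1962], we parametrize optima by $N=W^*+G^*$, where $G^*=G(D^*)$. Optimality says that $W^*$ is the proximal point of $\frac\lambda2\|\cdot\|_*^2$ at $N$. Thus $W^*$ and $G^*$ are Lipschitz functions of $N$ alone. They share its singular vectors, and their singular values are $(n_i-\sigma)_+$ and $\min(n_i,\sigma)$, where $n_i$ are those of $N$ and $\sigma=\lambda\sum_i(n_i-\sigma)_+$. The map

$$(\Sigma,N)\mapsto(\Sigma,Z),\qquad Z=W^*+\mathcal Q^{-1}G^*,\tag{5}$$

is onto and locally Lipschitz. It therefore sends null sets to null sets, also when $\Sigma$ is fixed.

### 2.3 The alternating algorithm

The algorithm of [Li *et al.*, 2015] is $D_{k+1}=\Phi(D_k)$, where

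$$\Phi(D)=\big(DH(D)D\big)^{1/2},\qquad H(D)=\frac{G(D)G(D)^\top}{\|DG(D)\|_*^2}.$$

Both of its steps are exact minimizations, so

$$\varphi(\Phi(D))\le F(W(D))\le\varphi(D).\tag{6}$$

If $D_0\in\mathcal D^\circ$, then $\varphi(D_k)<L(0)$ for all $k$, and the run is well defined. We say that it *succeeds* if $\varphi(D_k)\to\min\varphi$, and that it *fails* otherwise.

## 3 Theoretical Analysis

**Definition 1.** *Problem (1) is regular if $\varphi$ has a unique minimizer $D^*$, the matrix $G^*$ has rank $d$, and the top eigenspace of $G^*G^{*\top}$ equals the range of $D^*$.*

**Remark 1.** Fix $\gamma>0$, $\beta\in(0,\infty]$ and $T\ge d$ input matrices of rank $d$. Then the problem is regular for almost all outputs. Indeed, irregularity requires $n_d=0$ or $n_i=\sigma$ for some $i$. Each case forces one of finitely many nontrivial linear relations among the singular values of $N$, and (5) applies.

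**Theorem 1.** *Let problem (1) be regular and let $r=\operatorname{rank}D^*$.*

*(a) If $r<d$, then for almost every $D_0\in\mathcal D^\circ$ all iterates are positive definite and the run fails.*

*(b) If $r=d$, the run succeeds from every $D_0$ in a neighborhood of $D^*$.*

The proof uses an invariant cone and then takes preimages of a null set. This is the classical stable manifold scheme, which [Lee *et al.*, 2016] used to show that gradient descent avoids strict saddles. Here the avoided point is the minimizer. The main difficulty is that $\Phi$ need not be differentiable there.

Use blocks in which $D^*=\operatorname{diag}(A,0)$ with $A\succ0$, and let $\sigma=\|G^*\|_{\rm op}$. Then

$$H^*:=H(D^*)=\operatorname{diag}(I_r,\Theta),\qquad0\prec\Theta\prec I .$$

When $r<d$, put $\zeta=\|\Theta\|_{\rm op}^{1/2}$ and fix $\rho\in(\zeta,1)$. Let $P(D)$ project onto the top $r$ eigenvectors of $D$, and let $e(D)=\mu_{r+1}(D)$. Tangent vectors $\delta$ are symmetric matrices of trace zero.

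### 3.1 Kept and discarded features

**Lemma 1.** *Restrict $\Phi$ to matrices with the same range as $D^*$. Its derivative $J$ at $D^*$ has all eigenvalues in $(0,1)$.*

*Proof.* Differentiating $\Phi^2=DHD$, where the square is a matrix square, shows that $\delta'=J\delta$ is the trace-zero solution of

$$A\delta'+\delta'A=A\delta+\delta A+A(dH[\delta])_{11}A.\tag{7}$$

By (2), $dG[\delta]=-\mathcal P(\delta G^*)$ with $\mathcal P=(\lambda I+\mathcal QD^*)^{-1}\mathcal Q\succeq0$. The denominator of $H$ contributes only a multiple of $I_r$ to $(dH[\delta])_{11}$. For trace-zero $\Delta$ and the inner product $\langle\Delta,\delta\rangle_A=\operatorname{tr}(\Delta A^{-1}\delta)$, we therefore get

$$\langle\Delta,J\delta\rangle_A=\langle\Delta,\delta\rangle_A-q(\Delta,\delta),\qquad q(\Delta,\delta)=\sigma^{-2}\langle\Delta G^*,\mathcal P(\delta G^*)\rangle .$$

With $\mathcal M=D^{*1/2}\mathcal QD^{*1/2}$ we have $D^{*1/2}\mathcal PD^{*1/2}=\mathcal M(\lambda I+\mathcal M)^{-1}\prec I$. Hence $q(\delta,\delta)<\langle\delta,\delta\rangle_A$ for $\delta\ne0$.

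If $q(\delta,\delta)=0$, then $\mathcal Q(\delta G^*)=0$. So $G(D^*+s\delta)=G^*$ for small $s$, and $D^*+s\delta$ is optimal by (3). Uniqueness gives $\delta=0$. ∎

Lemma 1 proves Theorem 1(b). From now on $r<d$.

**Lemma 2.** *If $D,H\succeq0$ are close enough to $D^*,H^*$, then $D'=(DHD)^{1/2}$ and $P=P(D)$ satisfy*

$$e(D')\le\rho\,e(D),\qquad\|P(D')-P\|\le C\,e(D)\,\|(I-P)HP\|.$$

*Proof.* Split $DHD$ into blocks according to $P$. The lower diagonal block has operator norm at most $\rho^2e(D)^2$, so the first claim follows from the min-max principle. The upper diagonal block is bounded below, and the off-diagonal block has norm $O(e(D)\|(I-P)HP\|)$. The second claim is the Davis–Kahan bound. ∎

In particular, every run converging to $D^*$ has $e(D_k)+\|P(D_k)-P(D^*)\|=O(\rho^k)$, and so

$$\|(D_k)_{21}\|=O(\rho^k).\tag{8}$$

### 3.2 The derivative near the optimum

**Lemma 3.** *The derivative $d\Phi$ is bounded on $\mathcal D^\circ$ near $D^*$. There are constants $K_0$ and $\vartheta<1$ with the following property. Let $D^n\to D^*$ in $\mathcal D^\circ$, let $D^n_k$ be the $k$-th iterate of $D^n$, and suppose that $\mathcal L_k=\lim_nd\Phi(D_k^n)$ exists for all $k$. Then*

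$$(\mathcal L_k\delta)_{21}=\delta_{21},\qquad\text{and}\qquad\|\mathcal L_{k-1}\cdots\mathcal L_0\delta\|\le K_0\vartheta^k\|\delta\|\ \text{ if }\delta_{21}=0.$$

*For at least one such sequence, $\mathcal L_0$ is invertible.*

*Proof.* **Step 1: block form.** Put $D'=\Phi(D)$ and $\Gamma=D^{-1}D'$. Then $\Gamma\Gamma^\top=H$, so $\Gamma$ and $\Gamma^{-1}$ are bounded near $D^*$. The vector $\delta'=d\Phi[\delta]$ solves

$$D'\delta'+\delta'D'=YD'+D'Y^\top,\qquad Y=\delta\Gamma+\tfrac12D\,dH[\delta]\,\Gamma^{-\top}.$$

In an eigenbasis of $D'$, this reads

$$\delta'_{ij}=p_{ij}Y_{ij}+p_{ji}Y_{ji},\qquad p_{ij}=\frac{\mu_j(D')}{\mu_i(D')+\mu_j(D')}.\tag{9}$$

Since $H$ is Lipschitz near $D^*$, the derivative is bounded.

Pass to a subsequence along which, for every $k$, the eigenbases $U_k$, the matrices $\Gamma_k$, the maps $dH$, and all eigenvalue ratios (in $[0,\infty]$) converge. In the limit, $D^*\Gamma_k=D^*$ and $\Gamma_k\Gamma_k^\top=H^*$. Thus $\Gamma_k=\operatorname{diag}(I_r,\tilde\Gamma_k)$ with $\|\tilde\Gamma_k\|_{\rm op}=\zeta$.

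The lower block row of $Y$ becomes $[\delta_{21},\ \delta_{22}\tilde\Gamma_k]$, and $p_{ij}=1$ for $j\le r<i$. So $\delta'_{21}=\delta_{21}$, and $\delta'_{22}=\mathcal C_k\delta_{22}$ for a linear map $\mathcal C_k$. If $\delta_{21}=\delta_{22}=0$, then $\delta'_{11}$ solves (7) and equals $J\delta_{11}$. By Lemma 1, it remains to show that the products of the $\mathcal C_k$ decay at a uniform geometric rate.

**Step 2: a monotone quantity.** Let $D'^2=DHD$ and $D''^2=D'H'D'$ be positive definite. Let $\mu,\mu',\mu''$ be the top eigenvalues of $D,D',D''$, and let $u$ be a top unit eigenvector of $D'$. Then

$$\frac{\mu''}{\mu'}\ge\sqrt{u^\top H'u},\qquad\sqrt{u^\top Hu}=\|D'D^{-1}u\|\ge\mu'\,u^\top D^{-1}u\ge\frac{\mu'}{\mu}.\tag{10}$$

Define $c_{k,i}=\lim_n\mu_i(D^n_{k+1})/\mu_i(D^n_k)$, which lies in $[\mu_d(H^*)^{1/2},1]$. Apply (10) to the $j$-th exterior powers and use $H,H'\to H^*$. It follows that $c_{k,1}\cdots c_{k,j}$ is nondecreasing in $k$. Hence

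$$\Lambda_k=\sum_{j=1}^d\sum_{i\le j}\log c_{k,i}$$

is nondecreasing and stays in a fixed bounded interval. If $\Lambda_1=\Lambda_0$, then $c_{1,i}=c_{0,i}$ for all $i$.

**Step 3: separation of scales.** Put $i$ and $j$ in the same cluster if $\mu_i(D^n_k)/\mu_j(D_k^n)$ has a finite positive limit. The clusters do not depend on $k$. Before taking limits,

$$(U_k^\top\Gamma_kU_{k+1})_{ij}=\frac{\mu_j(D^n_{k+1})}{\mu_i(D^n_k)}\,(U_k^\top U_{k+1})_{ij}.$$

The left side is bounded. So the limit of $U_k^\top U_{k+1}$ is block upper triangular and, being orthogonal, block diagonal. Thus the limiting eigenspace of each cluster is independent of $k$. The same formula shows that the limit $\Gamma_k$ is block lower triangular with respect to these spaces.

Fix a cluster. Divide the corresponding part of $D_k^n$ by the cluster's largest eigenvalue at time $0$, and call the limit $E_k\succ0$. The diagonal block of $\Gamma_k$ is $E_k^{-1}E_{k+1}$. Since $\Gamma_k\Gamma_k^\top=H^*$, we obtain

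$$E_{k+1}^2=E_kRE_k,$$

where $R$ is a Schur complement in $H^*$ and does not depend on $k$.

Suppose that $\Lambda_1=\Lambda_0$. Then (10), applied to $E_0,E_1,E_2$, holds with equality throughout. So $u$ is a top eigenvector of $E_0$ as well as of $E_1$. It is therefore an eigenvector of $R=E_0^{-1}E_1^2E_0^{-1}$, and a top eigenvector of $E_2$. Repeating the argument on $u^\perp$ shows that $E_0$ commutes with $R$. Hence $E_k=E_0R^{k/2}$ for all $k$.

Choose a common eigenbasis in each cluster. In the resulting basis every $\tilde\Gamma_k$ is lower triangular, and (9) gives

$$(\mathcal C_k\delta)_{ij}=p_{ij}\sum_{l\ge j}\delta_{il}(\tilde\Gamma_k)_{lj}+p_{ji}\sum_{l\ge i}\delta_{jl}(\tilde\Gamma_k)_{li},$$

with nonnegative weights satisfying $p_{ij}+p_{ji}=1$. So $\mathcal C_k$ is a diagonal map with entries in $(0,\zeta]$, plus a bounded map that reads only entries with a larger index sum. In a nonzero product, the latter type occurs at most $2d$ times. A product of $\ell$ maps $\mathcal C_k$ thus has norm at most $C\ell^{2d}\zeta^{\ell}$. Fix $\ell$ for which this is at most $1/4$.

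**Step 4: uniformity.** There is $\eta>0$ such that, for every sequence and every $k$,

$$\Lambda_{k+1}-\Lambda_k\le\eta\ \Longrightarrow\ \|\mathcal C_{k+\ell-1}\cdots\mathcal C_k\|\le1/2 .$$

Otherwise, take counterexamples with $\eta\to0$, shift each to time $0$, and select a sufficiently late term from each. A subsequence then has $\Lambda_1=\Lambda_0$ and product norm at least $1/2$, contrary to Step 3. By Step 2, only a bounded number of times violate the hypothesis of this implication. The uniform geometric decay follows.

Finally, take $D^n$ proportional to $\operatorname{diag}(A,I/n)$. The second cluster has $E_0=I$, which commutes with $R$. So $\mathcal C_0$ is triangular with a positive diagonal. Since $J$ is invertible, so is $\mathcal L_0$. ∎

### 3.3 Proof of Theorem 1(a)

Write a tangent vector as $(x,b)$, where $x$ is its block diagonal part and $b=\delta_{21}$. Choose $\ell$ with $K_0\vartheta^\ell\le1/4$, and let $\Psi$ be the $\ell$-fold iterate of $\Phi$. By Lemma 3, there is $K\ge1$ such that every limit of $d\Psi$ at $D^*$ preserves $b$ and satisfies $\|x'\|\le\|x\|/4+K\|b\|$.

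Choose $\eta>0$ with $5K\eta\le1/4$ and $1-5K\eta>\rho^\ell$. Let $\mathcal N$ be the intersection of $\mathcal D^\circ$ with a sufficiently small ball around $D^*$. Suppose two points of $\mathcal N$ differ by $(x,b)$, and their images under $\Psi$ differ by $(x',b')$. Integration along the segment between them gives

$$\|x'\|\le(\tfrac14+\eta)\|x\|+(K+\eta)\|b\|,\qquad\|b'-b\|\le\eta(\|x\|+\|b\|).$$

If $\|x\|\le4K\|b\|$, it follows that

$$\|b'\|\ge(1-5K\eta)\|b\|,\qquad\|x'\|\le3K\|b\|\le4K\|b'\|.$$

Let $\mathcal W$ be the Borel set of points whose $\Psi$-orbits stay in $\mathcal N$ and converge to $D^*$. Suppose two distinct points of $\mathcal W$ differ only in $b$. After $k\ell$ steps of $\Phi$, their off-diagonal blocks differ by at least $(1-5K\eta)^k\|b\|$. This contradicts (8). By Fubini's theorem, $\mathcal W$ is null.

The set $\mathcal Z\subset\mathcal D^\circ$ on which $\det(GG^\top)=0$ is also null, because this rational function is nonzero at $D^*$. Off $\mathcal Z$, the map $\Phi$ is the rational map

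$$D\mapsto DGG^\top D/\operatorname{tr}(DGG^\top D)$$

followed by a diffeomorphism of $\mathcal D^\circ$. By Lemma 3, the Jacobian of this rational map is not identically zero. So $\Phi$ is a local diffeomorphism almost everywhere, and preimages of null sets are null.

Almost every run therefore avoids $\mathcal Z\cup\mathcal W$ forever. Such a run stays positive definite. If it succeeded, it would converge to the unique minimizer and enter $\mathcal W$. ∎

## 4 The identity start

Throughout this section $D_0=I/d$ and $d\ge2$.

### 4.1 Perturbing a commuting run

For $\kappa\ge0$, put $\psi(x)=1/(1+\kappa x)$ and $f(x)=x\psi(x)$. Suppose that $G(D)G(D)^\top$ is a constant multiple of $\psi(D)S\psi(D)$, where $S=\operatorname{diag}(s_i^2)$ and $s_1\ge\dots\ge s_d\ge0$. The run is then diagonal:

$$\bar D_k=\operatorname{diag}(\mu_{k,i}),\qquad\mu_{k+1,i}=\frac{s_if(\mu_{k,i})}{\sum_ls_lf(\mu_{k,l})}.\tag{11}$$

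The next lemma is the standard argument for multiplicative algorithms; compare [Yu, 2010].

**Lemma 4.** *For $\kappa>0$, the run (11) converges to an optimum.*

*Proof.* The map $\Phi$ sends the set of limit points onto itself, and $\varphi$ is constant on this set. Equality in (6) forces $W(\Phi(D))=W(D)$, so all limit points are fixed points. The steps therefore tend to zero, and the limit set is connected.

At a fixed point, $s_i\psi(\mu_i)$ takes a common value $\sigma$ on the support. There is at most one such point for each support, so the run converges. Off the limiting support we must have $s_i\le\sigma$, since otherwise the positive coordinate $\mu_{k,i}$ would eventually grow. This is (3). ∎

Now let $s_1>\dots>s_d>0$. For $\kappa>0$, assume that for some $r<d$

$$s_r>\sigma>s_{r+1},\qquad\sigma=(s_1+\dots+s_r)/(\kappa+r).\tag{12}$$

The limit $D^*$ then has entries $\mu_i^*=(s_i/\sigma-1)_+/\kappa$. For $\kappa=0$, (11) converges to $D^*=e_1e_1^\top$, and we put $r=1$. Writing $f_{k,i}=f(\mu_{k,i})$, define

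$$a_k=\frac{f_{k,1}f_{k,d}(s_1^2-s_d^2)}{s_1^2f_{k,1}^2-s_d^2f_{k,d}^2},\qquad\omega_k=a_k\prod_{l>k}(1-a_l).$$

Here $a_0=1$, while $a_k\in(0,1)$ for $k\ge1$ and decays geometrically. So the $\omega_k$ are positive and sum to one.

**Lemma 5.** *Consider instances of (1) indexed by $\tau>0$, in which $GG^\top$ is a positive constant times*

$$M_\tau(D)=\psi(D)\big[S+\tau B(D)+o(\tau)\big]\psi(D).$$

*Assume that $M$ is $C^1$ in $(\tau,D)$ up to $\tau=0$. If*

$$\sum_k\omega_k\big(B(\bar D_k)-B(D^*)\big)_{d1}\ne0,\tag{13}$$

*then the run fails for all sufficiently small $\tau>0$.*

*Proof.* Rescale and shift the objectives so that they have gradient $-M_\tau$ and vanish at $I/d$. As $\tau\to0$, they converge uniformly to a function whose unique minimizer is $D^*$. By (6), there is $k_0$ such that, for small $\tau$, all $D_k(\tau)$ with $k\ge k_0$ lie in the neighborhood of Lemma 2.

Write $P_k=P(D_k(\tau))$ and $P^*=P(D^*)$. Since $P_k$ commutes with $\psi(D_k)$ and $P^*$ commutes with $S$, Lemma 2 gives

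$$\|P_{k+1}-P_k\|\le C\rho^k(\|P_k-P^*\|+\tau).$$

Also $P_{k_0}-P^*=O(\tau)$. Hence $P_k$ converges, and

$$P_\infty-P^*=O(\tau),\qquad\|P_\infty-P_k\|\le C'\rho^k\tau.\tag{14}$$

For $k\ge1$, let $\theta_k$ be the derivative of $(P_k)_{d1}$ at $\tau=0$, and set $\theta_0=0$. The derivative of $f(D_k)_{d1}$ is $\theta_k(f_{k,1}-f_{k,d})$. First-order perturbation of the spectral projector of $D_kM_\tau(D_k)D_k$ gives

$$
\begin{aligned}
\theta_{k+1}&=\frac{\theta_k(f_{k,1}-f_{k,d})(s_1^2f_{k,1}+s_d^2f_{k,d})+f_{k,1}f_{k,d}B(\bar D_k)_{d1}}{s_1^2f_{k,1}^2-s_d^2f_{k,d}^2}\\
&=(1-a_k)\theta_k+a_k\frac{B(\bar D_k)_{d1}}{s_1^2-s_d^2}.
\end{aligned}
$$

Together with (14), this yields

$$(s_1^2-s_d^2)(P_\infty)_{d1}=\tau\sum_k\omega_kB(\bar D_k)_{d1}+o(\tau).$$

Suppose that the run succeeds along a sequence $\tau\to0$. A limit point $\hat D$ of each such run is optimal, has range projector $P_\infty$, and tends to $D^*$ as $\tau\to0$. By (3), $(I-P_\infty)M_\tau(\hat D)P_\infty=0$. Cancelling $\psi(\hat D)$ and expanding the $(d,1)$ entry gives

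$$(s_1^2-s_d^2)(P_\infty)_{d1}=\tau B(D^*)_{d1}+o(\tau).$$

The two expansions contradict (13). ∎

**Remark 2.** To first order, the optimum responds to the perturbation at $D^*$, whereas the algorithm responds to its average over the whole run.

### 4.2 General inputs

**Theorem 2.** *Let $m_t\ge d$ for all $t$, and fix $\beta\in(0,\infty]$.*

*(a) If $T<d$, then for each $\gamma>0$ the run from $I/d$ fails on almost every dataset.*

*(b) If $T\ge d$, then for almost every dataset there is $\gamma_0$ such that the run from $I/d$ fails for all $\gamma>\gamma_0$.*

*Proof.* (a) Let $G_0=G(I/d)$. Ranges cannot grow along a run, so success requires $\operatorname{range}W^*\subseteq\operatorname{range}G_0$. By (5), it suffices to exclude this for almost every $N$ and then almost every $\Sigma$.

Put $V=W^*-G^*/(\lambda d)$. If $V=0$, all nonzero eigenvalues of $D^*$ equal $1/d$. This is impossible because $\operatorname{rank}D^*\le T<d$. Replacing $N$ by $NO$, with $O$ orthogonal, replaces $V$ by $VO$. So for almost every $N$, all columns $v_t$ are nonzero. Fix such an $N$.

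By (2) and (4), $\Delta=G_0-G^*$ is the unique solution of

$$\Sigma_t^{-1}\Delta_t=v_t-\Delta_t/(\lambda d)-\Delta\mathbf 1/\beta,\qquad t=1,\dots,T.$$

For small $\varepsilon>0$ and every $\Delta$ near $\varepsilon V$, the right side has a positive inner product with $\Delta_t$. Hence there are matrices $\Sigma_t\succ0$ satisfying these equations. The rational map $\Sigma\mapsto G_0$ thus has an image with nonempty interior.

Fix a nonzero $u\in\operatorname{range}W^*$. Since $T<d$, some minor of order $T+1$ of $[G_0,u]$ is a nonzero rational function of $\Sigma$. So $u\notin\operatorname{range}G_0$ for almost every $\Sigma$.

(b) By (4), we may use $(\Sigma,G^0)$ as coordinates. Fix $G^0=[g_t]$ such that $S=G^0G^{0\top}$ has distinct positive eigenvalues, and work in its eigenbasis. Lemma 5 applies with $\kappa=0$, $\tau=1/\lambda$ and the linear map

$$B(D)=-\mathcal Q(DG^0)\,G^{0\top}-G^0\,\big(\mathcal Q(DG^0)\big)^\top .$$

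The sum in (13) is $B(\Delta)_{d1}$, where $\Delta=\sum_k\omega_k\bar D_k-e_1e_1^\top$ is invertible and depends only on $G^0$. This sum is rational in $\Sigma$. If we replace $\Sigma$ by $\varepsilon\Sigma$, divide by $\varepsilon$ and let $\varepsilon\to0$, it tends to

$$-\sum_t(g_{t1}e_d+g_{td}e_1)^\top\Sigma_t\,\Delta g_t .$$

This linear form is nonzero because some $g_{t1}\ne0$. Hence (13) holds for almost every $\Sigma$. ∎

**Remark 3.** The SARCOS and Isolet experiments of [Li *et al.*, 2015] have $(T,d)=(7,21)$ and $(5,100)$, with $m_t\ge d$. Their dimensions fall under part (a). The theorem concerns the optimization problem and makes no claim about the reported test errors.

### 4.3 Whitened inputs

Let $X_tX_t^\top=mI$ for all $t$. Let $\bar z$ be the mean of the columns $z_t$ of $Z$, and put

$$S=\sum_t(z_t-\bar z)(z_t-\bar z)^\top,\qquad z=\sqrt T\,\bar z,\qquad\kappa=m/\lambda .$$

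Let $s_1^2\ge\dots\ge s_d^2$ be the eigenvalues of $S$.

**Theorem 3.** *Fix whitened inputs and $\gamma>0$.*

*(a) If $\beta=\infty$ or $\beta=0$, the run from $I/d$ always succeeds.*

*(b) Let $T>d$. For almost all outputs with $(\kappa+d)s_d<\sum_is_i$, there is $\beta_0>0$ such that the run fails whenever $0<\beta<\beta_0$.*

*(c) Let $d=2$ and $0<\beta<\infty$. If the problem is regular with $r=1$, and $z$ is neither zero nor an eigenvector of $S$, the run fails.*

Up to a null set, the inequality in (b) says that the optimum at $\beta=0$ discards a feature.

*Proof.* Put $b=\beta/(\beta+mT)$ and $\Pi=\mathbf 1\mathbf 1^\top/T$. Eliminating $w_0$ gives

$$L(W)=m\|(Z-W)(I-\Pi)\|^2+mb\|(Z-W)\Pi\|^2+\text{const}.$$

By (2),

$$GG^\top=m^2\psi(D)\big[S+\chi(D)zz^\top\chi(D)\big]\psi(D),\qquad\chi(x)=\frac{b(1+\kappa x)}{1+b\kappa x}.\tag{15}$$

(a) For $b\in\{0,1\}$ the function $\chi$ is constant, and Lemma 4 applies.

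(b) For almost all outputs under consideration, the $s_i$ are distinct and positive, (12) holds for some $r<d$, and $z$ has no zero coordinate in the eigenbasis of $S$. Apply Lemma 5 with $\tau=b^2$ and $B(D)=(I+\kappa D)zz^\top(I+\kappa D)$. Condition (13) becomes $h(s)\ne0$, where

$$h(s)=\sum_k\omega_k\big[(1+\kappa\mu_{k,d})(1+\kappa\mu_{k,1})-(1+\kappa\mu_1^*)\big].$$

A null set of vectors $s$ corresponds to a null set of outputs. For each $r$, the admissible $s$ form an open convex set. It suffices to show that $h$ is analytic and not identically zero there.

The Jacobian of (11) at its limit is block triangular. Its eigenvalues are eigenvalues of $J$ and the numbers $s_i/\sigma<1$ for $i>r$. The limit is therefore attracting, and the iterates converge geometrically and uniformly for complex $s$ near any admissible point. So $h$ is analytic.

The same argument applies at $s_d=0$. There $\omega_0=1$, and

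$$h=(1+\kappa/d)^2-(1+\kappa\mu_1^*).$$

For $r\ge2$ this is not constant in $s$. For $r=1$ it vanishes only if $\kappa=d(d-2)$, which requires $d\ge3$. In that case the term $k=0$ of $h$ is zero for all admissible $s$. Each later bracket is at most $\kappa[(1+\kappa)\mu_{k,d}-\mu_{k,2}]$, and (11) gives $\mu_{k,d}/\mu_{k,2}\le s_d/s_2$. Hence $h<0$ when $0<s_d<s_2/(1+\kappa)$.

(c) Measure angles from the top eigenvector of $S$ towards the line through $z$, which lies at an angle $\alpha_\infty\in(0,\pi/2)$. The angle $\alpha(w)$ of the top eigenvector of $S+wzz^\top$ increases strictly from $0$ to $\alpha_\infty$ as $w$ grows. Put $w^*=\chi(0)\chi(1)$ and $\alpha^*=\alpha(w^*)$. By (3) and (15), the range of $D^*$ is an eigendirection of $S+w^*zz^\top$. Its angle is therefore $\alpha^*$ or $\alpha^*+\pi/2$.

The function $\chi$ is increasing and strictly log-concave. So $w_k=\chi(\mu_1(D_k))\chi(\mu_2(D_k))$ satisfies $w_k\ge w^*$, with strict inequality at $k=0$. For $k\ge1$, let $\phi_k$ be the angle of the top eigenvector of $D_k$. Then $\phi_1=\alpha(w_0)>\alpha^*$.

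In the eigenbasis of $D_k$, a positive multiple of $D_{k+1}^2$ has the same off-diagonal entry as $S+w_kzz^\top$, and its first diagonal entry minus its second is at least as large. (If $D_k$ is singular, the angle simply stays fixed.) The top eigenvector of a symmetric $2\times2$ matrix $Q$ has angle $\frac12\arg(Q_{11}-Q_{22}+2iQ_{12})$. Thus $\phi_{k+1}$ lies between $\phi_k$ and $\alpha(w_k)$, and $\alpha^*<\phi_k<\alpha_\infty$ for all $k\ge1$.

Success would force $\phi_k\to\alpha^*$. Lemma 2 would then give $|\phi_{k+1}-\phi_k|\le C\rho^k|\phi_k-\alpha(w_k)|$ for large $k$, and so

$$\phi_{k+1}-\alpha^*\ge(1-C\rho^k)(\phi_k-\alpha^*).$$

The product of these factors over large $k$ is positive, a contradiction. ∎

### 4.4 The size of the loss

**Theorem 4.** *On every dataset, the run from $I/d$ satisfies*

$$\lim_k\varphi(D_k)\le\big(d/4+\sqrt d+2\big)\min\varphi .$$

*For every $d\ge2$, $T\ge1$ and $\gamma>0$, and all sufficiently large $\beta$, there is a nonempty open set of datasets with $m_t=d$ on which $\lim_k\varphi(D_k)>(d/4)\min\varphi$.*

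*Proof.* Let $W^*$ minimize $F$, and put $n=\|W^*\|_*$ and $G^*=-\frac12\nabla L(W^*)$. Optimality gives $\langle G^*,W^*\rangle=\lambda n^2$ and $\|G^*\|_{\rm op}=\lambda n$. Write $W_0=W(I/d)=W^*/2+Y$ and $y=\sqrt d\,\|Y\|_F\ge\|Y\|_*$.

We have $\nabla L(W_0)=-2\lambda dW_0$. Monotonicity of $\nabla L$ gives

$$0\le\langle\lambda dW_0-G^*,W^*-W_0\rangle\le\lambda\big(dn^2/4-y^2-n^2/2+ny\big),$$

so $2y\le n(1+\sqrt{d-1})$. Since $L$ is quadratic,

$$L(W_0)-L(W^*)=\langle\lambda dW_0+G^*,W^*-W_0\rangle\le\lambda\big(dn^2/4-y^2+n^2/2+ny\big).$$

Using $\|W_0\|_*\le n/2+y$, we get $F(W_0)-F(W^*)\le\lambda[(d-1)n^2/4+2ny]$. The upper bound follows from $\lambda n^2\le F(W^*)$ and (6).

For the lower bound, take $T$ identical tasks with square input matrices and least squares solution $z$. Then

$$F(w\mathbf 1^\top)=T\big[(z-w)^\top M(z-w)+\lambda\|w\|^2\big],\qquad M=\big(\Sigma_1^{-1}+(T/\beta)I\big)^{-1}.$$

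Any $M\succ0$ is available once $\beta$ is large. Choose $M=\lambda\operatorname{diag}(a^3,d,\dots,d)$ and $z=(1/a,1,0,\dots,0)$.

Every column of $W_0$ equals $v=(a^2/(a^3+d),1/2,0,\dots,0)$. So $D_k=vv^\top/\|v\|^2$ for all $k\ge1$, and the limiting value is $\min_sF(sv\mathbf 1^\top)$. As $a\to\infty$, the first coordinate forces $s\to1$, and this value tends to $\lambda T(d+1)/4$. The optimum is at most $F(z\mathbf 1^\top)=\lambda T(1+a^{-2})$. Fix $a$ for which the ratio exceeds $d/4$.

For this dataset, $G(D)$ has rank at most one for all $D$. On nearby datasets its second singular value $\sigma_2(G)$ is therefore uniformly small. Near $vv^\top/\|v\|^2$, the value $\sigma_1(DG)$ is bounded below, and

$$\sigma_1(DG)\,\sigma_2(DG)\le\mu_2(D)\,\sigma_1(G)\,\sigma_2(G).$$

Thus $\mu_2(D_k)$ at least halves at every step. As in Lemma 2, the top eigenvector moves by $O(\mu_2(D_k))$. For sufficiently close datasets, the whole run from $D_1$ onward stays arbitrarily close to $vv^\top/\|v\|^2$. By continuity of $\varphi$, the ratio still exceeds $d/4$. ∎

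## 5 Conclusion

We studied whether the alternating algorithm for model and feature joint learning solves its convex problem. At a regular optimum that discards a feature, it succeeds only from a null set of starts. The identity start succeeds for whitened inputs without a shared hyperplane, and fails in the regimes of Theorems 2 and 3. We have not proved that this particular start fails on almost every dataset with a low-rank optimum when $T\ge d$ and both regularization weights are fixed; that case remains open. The results show that a safeguard such as the smoothing of [Argyriou *et al.*, 2008] is needed even when no iterate is singular.
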